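\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}

\newcommand{\alg}{\textsc{Thrift}\xspace}
\newcommand{\squeak}{\textsc{SQUEAK}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\deff}{d_{\mathrm{eff}}(\gamma)}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Save before you discard: Optimal single-pass\\ dictionaries for kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

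Kernel ridge regression (KRR) on $n$ points involves an $n\times n$ matrix, and Nystr\"om methods avoid forming it by working with a small dictionary of data points. The natural benchmark for the size of this dictionary is the \emph{effective dimension} $d$ of the matrix. Uniform sampling can need far more than $d$ points \citep{bach}. Sampling by ridge leverage scores (RLS) \citep{alaoui,musco} and randomly pivoted Cholesky \citep{epperly} come within a logarithmic factor of $d$, but they revisit the data. Calandriello, Lazaric and Valko \citep{squeak,disqueak} showed that one pass is enough: their algorithm \squeak stays accurate at all times, with probability $1-\delta$, while storing $O(\eps^{-2}d\log(n/\delta))$ points. The logarithm is the price of independent sampling. Barrier methods \citep{bss} avoid it offline, but they must know the error made so far, and a kernel algorithm cannot evaluate that error once it has discarded the points involved. For graphs and for vectors given in coordinates, online sampling followed by merge-and-reduce lowers the overhead of streaming to a power of $\log\log n$ \citep{cwz,cwxz,wwxz}. These works neither identify the best power nor show that any such overhead is necessary.

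In this paper we determine the overhead for kernels. We introduce \alg, a single-pass algorithm that is given a budget $d$ in place of a regularization parameter and stores
\[
O\big(\eps^{-1}d\,(\log\log(n/\delta))^2\big)
\]
points, for normalized kernels and $d/\eps\ge\log(1/\delta)+\log\log n$. It has the approximation guarantee of \squeak at all times, simultaneously for every regularization $\gamma\ge1$ whose effective dimension is at most $d$, and even if each point is chosen after observing the algorithm. We also prove a \emph{matching lower bound} for all randomized single-pass algorithms that access the data through kernel evaluations. The squared double logarithm is therefore the true cost of making only one pass.

\section{Background}\label{sec:background}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\preceq$ for the positive semidefinite (PSD) order, $X^\dagger$ for the pseudoinverse and $e_i$ for a standard basis vector. A statement containing $\pm$ is made for both signs. Given an integer $k$, let $\cQ$ be the set of orthogonal projectors whose null space has dimension at most $k$. For a PSD matrix $X$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\tail(X)=\sum_{j>k}\lambda_j=\min_{Q\in\cQ}\Tr(QX)$.

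\textbf{Kernel regression.} Points $x_1,\dots,x_n$ arrive one per round. The kernel $\mathcal K$ is PSD and satisfies $\mathcal K(x,x)\le\kappa$, where $\kappa\ge1$. Gram--Schmidt in feature space gives vectors $\phi_t\in\mathbb R^n$, each determined by $x_1,\dots,x_t$, with $\phi_i^\T\phi_j=\mathcal K(x_i,x_j)$. Let $\Phi_t=[\phi_1,\dots,\phi_t]$. The kernel matrix is $K_t=\Phi_t^\T\Phi_t$ and the covariance is $C_t=\Phi_t\Phi_t^\T$. The label vector $y\in\mathbb R^t$ is a target $f^\star$ plus centered i.i.d.\ noise of finite variance, independent of everything else. KRR with a matrix $\widehat K$ and regularization $\mu>0$ has fixed-design risk $\mathcal R(\widehat K)=\E_{\mathrm{noise}}\|f^\star-\widehat K(\widehat K+\mu I)^{-1}y\|^2$.

\textbf{Nystr\"om approximation.} A dictionary is a set $\I\subseteq[t]$ together with a selection matrix $S$, whose columns are positive multiples of the $e_i$, $i\in\I$. Let $P$ project onto $\mathrm{span}\{\phi_i:i\in\I\}$. The regularized and the plain Nystr\"om approximations are
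\[
\widetilde K_t=K_tS(S^\T K_tS+\gamma I)^{-1}S^\T K_t,\qquad
\overline K_t=K_tS(S^\T K_tS)^{\dagger}S^\T K_t=\Phi_t^\T P\Phi_t .
\]
They satisfy $0\preceq\widetilde K_t\preceq\overline K_t\preceq K_t$.

\begin{definition}
The effective dimension is $\deff_t=\Tr(K_t(K_t+\gamma I)^{-1})$. A matrix $\widehat K$ is a $\gamma$-approximation of $K_t$, at accuracy $\eps\in(0,1)$, if $0\preceq K_t-\widehat K\preceq\frac{\gamma}{1-\eps}K_t(K_t+\gamma I)^{-1}$.
\end{definition}

We have $K_t-\widetilde K_t=\gamma\Phi_t^\T(\Phi_tSS^\T\Phi_t^\T+\gamma I)^{-1}\Phi_t$ and $K_t(K_t+\gamma I)^{-1}=\Phi_t^\T(C_t+\gamma I)^{-1}\Phi_t$. Hence $\widetilde K_t$ is a $\gamma$-approximation if and only if
\begin{equation}\label{eq:equiv}
\Phi_tSS^\T\Phi_t^\T+\gamma I\succeq(1-\eps)(C_t+\gamma I).
\end{equation}

\textbf{Single-pass algorithms.} A single-pass algorithm holds a set of points. When $x_t$ arrives, it learns $\mathcal K(x_t,x_t)$ and the kernel values between $x_t$ and the points it holds. It may then discard any points, including $x_t$, for good. It learns nothing else about the data or the kernel, and its dictionary must consist of held points. A stream is \emph{adaptive} if $x_t$ may depend on all random choices made before round $t$. The result that we improve is the following.

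\begin{proposition}[{\citep[Thm.~1]{squeak}}; see also \citep{disqueak}]\label{prop:squeak}
Fix a stream and $\gamma>1$. With probability at least $1-\delta$, for every $t\in[n]$, the dictionary of \squeak has $O(\frac{1+\eps}{1-\eps}\eps^{-2}\deff_t\log(n/\delta))$ entries and $\widetilde K_t$ is a $\gamma$-approximation of $K_t$.
\end{proposition}

That theorem also states a factor $1+\frac{\gamma}{\mu(1-\eps)}$ for the increase in risk.

\section{Incremental Nystr\"om approximation on a fixed budget}

\alg (Alg.~\ref{alg}) maintains weights $w_i$ on a set $\I$ of at most $m$ points, and approximates $C_t$ by $B=\sum_{i\in\I}w_i\phi_i\phi_i^\T$. It has two components: \textbf{1)} an admission rule that shortens the stream, and \textbf{2)} a compaction rule that makes room when the dictionary is full. This division of labor is due to \citep{cwz,cwxz}, where the second component is merge-and-reduce. Our compaction rule is the new ingredient. Given a rank $k$, a tolerance $\beta\in(0,1/10]$ and $\delta\in(0,1)$, we set
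\begin{gather*}
\ell=\lceil\log_2(8n\kappa/\delta)\rceil,\qquad H=\lceil\log_2(\ell^3+1)\rceil,\qquad L=2^H-1,\qquad \eta=\beta/(3H),\\
m=\lceil4400\,k/\eta^2\rceil,\qquad q=8\ell/\beta^2,\qquad N_0=\lceil7qk\ell\rceil .
\end{gather*}

\begin{algorithm}[t]
\caption{The \alg algorithm ($B$ and $P$ always refer to the current $\I$)}\label{alg}
\begin{algorithmic}[1]
\STATE $\I\gets\emptyset$, \ $U^\pm\gets0$, \ $\Lambda\gets0$, \ $N\gets0$, \ $T\gets0$
\FOR{$t=1,\dots,n$}
\STATE $p_t\gets\min\{1,\ q\,\phi_t^\T(B+rI)^{-1}\phi_t\}$, where $r$ always denotes $2^{\lfloor N/N_0\rfloor}$
\STATE \textsc{Admit:} with probability $p_t$, add $t$ to $\I$ with $w_t=1/p_t$, $h_t=a_t=0$, and increment $N$
\WHILE{$|\I|=m$}
\STATE If $T=L$, abort. Otherwise increment $T$
\STATE $D\gets\sum_{i\in\I}2^{-h_i}w_i\phi_i\phi_i^\T$, \ $\lambda\gets\tail(D)/(13k)$
\STATE \textsc{Deposit:} $U^\pm\gets U^\pm+\eta(D+\lambda P)$, \ $\Lambda\gets\Lambda+\eta\lambda$, \ $a_i\gets a_i+1$ for all $i\in\I$
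\FORALL{$i\in\I$ with $a_i=2^{h_i}$, one at a time (\textsc{Test})}
\STATE $v\gets\sqrt{w_i}\,\phi_i$, \ $g^\pm\gets v^\T(U^\pm)^\dagger v$
\STATE If $\max\{g^+,g^-\}>\eta/8$, set $\xi=0$. Otherwise draw $\xi=3$ with probability $\frac14$, else $\xi=-1$
\STATE $w_i\gets(1+\xi)w_i$, \ $h_i\gets h_i+1$, \ $a_i\gets0$
\STATE $U^\pm\gets U^\pm+\zeta^\pm vv^\T$, where $\zeta^\pm=\eta+(3\eta h_i\pm1)\xi$
\ENDFOR
\STATE \textsc{Forget:} remove all points of weight $0$ from $\I$, then set $U^\pm\gets(P(U^\pm)^\dagger P)^\dagger$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{1) Admission.} A new point enters with probability proportional to an estimate of its online RLS \citep{cmp}. The ridge $r$ in this estimate doubles after every $N_0$ admissions, so it adjusts itself to the data. We write $A=\sum\phi_t\phi_t^\T/p_t$ for the sum over all points admitted so far. With high probability $A$ is close to $C_t$ and only $O(k\ell^3/\beta^2)$ points are ever admitted.

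\textbf{2) Compaction.} The error $B-A$ involves discarded points and cannot be computed. \alg keeps instead two \emph{credit} matrices $U^\pm$, supported on the span of the held points. They bound from below the distance to the upper and lower barriers of \citep{bss}. Each iteration of the while loop is a \emph{tick}, in which every held point earns some credit. The ridge $\lambda$ used for this is proportional to a spectral tail, as in \citep{cmm}. A point at level $h_i$ waits $2^{h_i}$ ticks and is then tested. If it is small relative to both credits, a coin either removes it or quadruples its weight; barrier-dependent coins also appear in \citep{cmp}. Otherwise the test is \emph{blocked} and the point stays. Since credit is spent only after it has been earned, compaction cannot lose accuracy.

\begin{lemma}\label{lem:inv}
For every outcome of the coins, $\pm(B-A)\preceq\beta B+\Lambda I$ after every step.
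\end{lemma}

A merge-and-reduce tree of depth $H$ keeps $H$ buffers, each at accuracy $\beta/H$, which is of order $kH^3/\beta^2$ points. In \alg all levels draw on the same credit and share one buffer of size $O(kH^2/\beta^2)$. The analysis must show that blocked tests do not clog this buffer and that $\Lambda$ stays small. Both facts come from supermartingales that are ratios of determinants. Below, a subscript $t$ refers to the end of round $t$.

\begin{lemma}\label{lem:two}
Let $k\ge\log(8\ell/\delta)$ and $\gamma_t=\max\{1,\tail(K_t)/k\}$. On any adaptive stream, with probability at least $1-\delta$, Alg.~\ref{alg} does not abort and $\pm(B_t-C_t)\preceq8\beta(C_t+\gamma_tI)$ for all $t\in[n]$.
\end{lemma}

Our main guarantee follows from this two-sided bound. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $\eps,\delta\in(0,1)$ and $\omega=\log\log(16n\kappa/\delta)$. Run Alg.~\ref{alg} on the kernel $\mathcal K/\eps$, with $\kappa/\eps$ in place of $\kappa$, $\beta=1/16$ and $k=\lceil\max\{2d/\eps,\log(8\ell/\delta)\}\rceil$. Let $S$ have columns $\sqrt{2w_i}\,e_i$. On any adaptive stream, with probability at least $1-\delta$, the following hold for all $t\in[n]$ and all $\gamma\ge1$ with $\deff_t\le d$.
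\begin{itemize}
\item[\textbf{(1)}] Both $\widetilde K_t$ and $\overline K_t$ are $\gamma$-approximations of $K_t$, and $\|K_t-\overline K_t\|\le\eps\gamma$.
\item[\textbf{(2)}] The number of points held never exceeds $O\big((d/\eps+\log(1/\delta)+\omega)\,\omega^2\big)$.
\item[\textbf{(3)}] For every $\mu>0$, $\mathcal R(\overline K_t)\le(1+\eps\gamma/\mu)^2\,\mathcal R(K_t)$.
\end{itemize}
\end{theorem}

The bound in \textbf{(2)} counts every point in memory, including those used only for intermediate computations. For $\gamma\le\mu$, the factor in \textbf{(3)} is at most the one stated in \citep{squeak}, because $2\eps+\eps^2\le1/(1-\eps)$. The features need not be known explicitly. In an orthonormal basis of the span of the held points, obtained from their kernel matrix, every matrix in Alg.~\ref{alg} has size at most $m\times m$. A round costs at most $m$ kernel evaluations and $O(m^2)$ operations, and a tick or a change of $r$ costs $O(m^3)$. A successful run therefore takes $O(nm^2+\ell^3m^3)$ operations in exact arithmetic. As with \squeak, computing the regression weights requires a second pass or the full columns of the held points.

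The next theorem shows that \textbf{(2)} cannot be improved, even if the stream is fixed in advance, $\gamma$ is known, and accuracy is required only at the end.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $\eps\in(0,1/2]$, $\delta\in(0,1/4]$ and $d/\eps\ge1/c$. There are $\gamma>1$, $n\le\frac d\eps\log\frac{d}{\eps\delta}$ and a distribution on $n\times n$ kernel matrices, all with unit diagonal and $\deff_n\le d$, on which every single-pass algorithm holding at most
\[
c\,\frac d\eps\Big(\log\log\frac{d}{\eps\delta}\Big)^2
\]
points fails with probability greater than $\delta$. Failure means that neither $\overline K_n$ nor any $\widetilde K_n$ built on the final points is a $\gamma$-approximation. The algorithm may use randomness, unlimited time and unlimited auxiliary memory.
\end{theorem}

Padding with zero features extends Thm.~\ref{thm:lower} to every larger $n$. Thus, for $\kappa=1$, $\log(1/\delta)\le d/\eps$, and $n$ between $\frac d\eps\log\frac d{\eps\delta}$ and any fixed quasi-polynomial in $d/\eps$, the optimal number of points is
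\[
\Theta\big(\eps^{-1}d\,(\log\log(n/\delta))^2\big).
\]

\squeak takes $\gamma$ and adapts its size, while \alg takes a size and adapts to $\gamma$. Two complementary facts explain this choice: a budget that is too small can be repaired, and without a budget the logarithm is unavoidable.

\begin{proposition}\label{prop:budget}
\textbf{(a)} Fix a stream, $\gamma>1$ and any guess $d\ge1$. \alg and \squeak can be chained so that, with probability at least $1-2\delta$, a $\gamma$-approximation is maintained at all times. The number of held points obeys Thm.~\ref{thm:main}(2) while $\deff_t\le d$, and afterwards exceeds that bound by at most the bound of Prop.~\ref{prop:squeak}.
\textbf{(b)} Let $R\ge4$ be an integer, $\eps=1/2$ and $\gamma=R/3$. For some $n\le2^{3R+5}$, no single-pass algorithm can, with probability $3/4$ on every unit-diagonal kernel matrix, both end with a $\gamma$-approximation and hold at most $\frac R{200}\deff_t$ points after every round $t$.
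\end{proposition}

\section{Discussion}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
& Points & Single pass & Adaptive streams\\
\hline
Recursive RLS \citep{musco}, at ridge $\eps\gamma$ & $\eps^{-1}d\log(d/\eps)$ & No & N/A\\
\squeak \citep{squeak,disqueak} & $\eps^{-2}d\log n$ & Yes & Not covered\\
\alg (Thm.~\ref{thm:main}) & $\eps^{-1}d\,(\log\log n)^2$ & Yes & Yes\\
Lower bound (Thm.~\ref{thm:lower}) & $\eps^{-1}d\,(\log\log(d/\eps))^2$ & Yes & Not needed\\
\hline
\end{tabular}
\caption{Points used for a $\gamma$-approximation when $\deff_n\le d$, up to constants. We take $\kappa=1$, constant $\delta$, $\eps\le1/2$ and $d/\eps\ge\log\log n$.}\label{tab}
\end{table}

Table~\ref{tab} places our bounds next to earlier ones. The gain from $\eps^{-2}$ to $\eps^{-1}$ comes from working at ridge $\eps\gamma$, a device open to any method with a two-sided guarantee. The substance of the result is the replacement of $\log n$ by $(\log\log n)^2$ and the proof that this is optimal.

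The closest upper bounds lie outside the kernel setting. Cohen-Addad et al.\ \citep{cwxz} sparsify a fixed stream of edges on $k$ vertices while storing $k\beta^{-2}\,\mathrm{poly}(\log\log k)$ edges. Lem.~\ref{lem:two} has exponent $2$, does not depend on the ambient dimension, and allows adaptive streams. Wang et al.\ \citep{wwxz} use the same two-stage design for projection-cost preserving sketches and save further space by quantizing coordinates, which a kernel algorithm cannot access. Goranci et al.\ \citep{goranci} show that online row sampling tolerates adaptive streams. Their algorithm never removes a sampled row and pays two logarithmic factors; we use their argument for our admission step. In the lower bound, the idea that a randomized algorithm can be treated as deterministic on very short streams follows the quantile lower bound of Karnin, Lang and Liberty \citep{kll}.

Our results are asymptotic. The constants are large, and we do not claim that \alg as tuned here beats \squeak at practical sizes. The lower bound concerns access through kernel evaluations and does not cover methods that exploit the form of a particular kernel. Finally, the two bounds separate when $n\kappa$ is more than quasi-polynomial in $d/\eps$, and we leave the right dependence in that range open.

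\appendix

\section{Analysis of compaction}

A \emph{step} is one admission, deposit, test or forget operation. Expectations are conditional on the past, which includes the current point $x_t$. We use Ville's inequality throughout: a nonnegative supermartingale started at $z$ ever exceeds $z'$ with probability at most $z/z'$. We also use that, for a PSD matrix $X$ and a vector $z$ in its range,
\begin{equation}\label{eq:var}
z^\T X^\dagger z=\max_u\,(2u^\T z-u^\T Xu).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
A point needs $2^h-1$ ticks to reach level $h$, and there are at most $2^H-1$ ticks. So $h_i\le H$ always, and $a_i=0$ if $h_i=H$. Hence $s_i=3h_i+2a_i2^{-h_i}$ is at most $3H$. Let $M$ be the sum of the matrices $D$ over all deposits so far, and define
\[
W=\sum_{i\in\I}s_iw_i\phi_i\phi_i^\T,\qquad Y^\pm=\pm(B-A)+\eta(W-M).
\]
Since $\eta W\preceq\beta B$ and $M\succeq0$, it suffices to prove the invariant
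\begin{equation}\label{eq:inv}
Y^\pm+\Lambda I\succeq U^\pm\succeq0 .
\end{equation}
It holds initially, and an admission changes neither side.

A deposit adds $2D$ to $W$ and $D$ to $M$. The left side of \eqref{eq:inv} gains $\eta(D+\lambda I)$, while $U^\pm$ gains $\eta(D+\lambda P)$. Afterwards the range of $U^\pm$ is exactly the span $V$ of the held features.

A test that raises a point to level $h$ changes $s_i$ from $3h-1$ to $3h$. It adds $\xi vv^\T$ to $B$ and $(1+3h\xi)vv^\T$ to $W$. So $Y^\pm$ and $U^\pm$ both gain $\zeta^\pm vv^\T$. If the test is blocked, then $\zeta^\pm=\eta>0$. Otherwise $|\zeta^\pm|\le4$ and $g^\pm\le\eta/8$, so $\zeta^\pm g^\pm\ge-1/2$. In both cases $U^\pm$ remains positive definite on $V$.

A forget step replaces $V$ by a subspace $V'$, and $U=U^\pm$ by a matrix $U'$ with range $V'$ such that
\begin{equation}\label{eq:short}
z^\T U'^\dagger z'=z^\T U^\dagger z'\qquad\text{for all }z,z'\in V'.
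\end{equation}
Thus $u^\T U'u=\max_{z\in V'}(2u^\T z-z^\T U^\dagger z)\le\max_{z\in V}(2u^\T z-z^\T U^\dagger z)=u^\T Uu$, that is, $U'\preceq U$.
\end{proof}

Call a bounded random variable $\zeta$ \emph{safe for} $g\ge0$ if either $\zeta\ge0$ surely, or $\zeta g\ge-1/2$ surely and $2g\,\E\zeta^2\le\E\zeta$. It is then safe for every smaller $g\ge 0$. In both cases $\E[\zeta/(1+\zeta g)]\ge0$, in the second because $\zeta/(1+\zeta g)\ge\zeta-2g\zeta^2$. Therefore
\begin{equation}\label{eq:safe}
\E\,\frac{1+\zeta g'}{1+\zeta g}=1-(g-g')\,\E\,\frac{\zeta}{1+\zeta g}\le1\qquad\text{for }0\le g'\le g.
\end{equation}
In every test, $\zeta^\pm$ is safe for $g^\pm$. Indeed, if a coin is drawn, then $\E\xi=0$ and $\E\xi^2=3$. So $\E\zeta^\pm=\eta$ and $\E(\zeta^\pm)^2\le\eta^2+3(1+\beta)^2\le4$, while $g^\pm\le\eta/8$.

The next lemma will bound $\Lambda$. It holds for all projectors at once, so the projector may depend on later data.

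\begin{lemma}\label{lem:trace}
Let $\sigma>0$. Suppose a symmetric matrix $Y$ starts at $0$ and each step either adds a PSD matrix, or adds $\zeta vv^\T$, where $v$ is determined by the past and $\zeta$ is conditionally safe for $v^\T(Y+\sigma I)^{-1}v$. With probability at least $1-e^{-k}$, we have $\Tr(QY)\ge-4k\sigma$ at all times and for all $Q\in\cQ$.
\end{lemma}

\begin{proof}
Every step preserves $Y+\sigma I\succ0$. Adding $\zeta vv^\T$ multiplies $\det(I+Y/(2\sigma))/\det(I+Y/\sigma)$ by $(1+\zeta g')/(1+\zeta g)$, where $g'=v^\T(Y+2\sigma I)^{-1}v\le g=v^\T(Y+\sigma I)^{-1}v$. Adding a PSD matrix is a sequence of such updates with $\zeta=1$, and cannot increase the ratio. By \eqref{eq:safe} the ratio is a supermartingale, so it stays at most $e^k$ with probability at least $1-e^{-k}$.

On this event $\Tr F(Y/\sigma)\ge-k$, where $F(x)=\log\frac{1+x}{1+x/2}$. The function $F$ is concave on $(-1,\infty)$ and satisfies $F(x)\le\min\{x/2,\log2\}$. Jensen's inequality in an orthonormal eigenbasis $(u_j)$ of $Q$ gives
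\[
-k\le\sum_jF(u_j^\T Yu_j/\sigma)\le k\log2+\Tr(QY)/(2\sigma).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clock}
With probability at least $1-3e^{-k}$, the algorithm does not abort while $N<mL/8$.
\end{lemma}

\begin{proof}
\emph{Blocked tests are rare.} Fix a sign and drop it from $U,g,\zeta$. Let $Z$ have $i$-th column $a_i(\eta2^{-h_i}w_i/L)^{1/2}\phi_i$ for $i\in\I$, and zero columns otherwise. A point with $a_i>0$ has taken part in a deposit, so all columns lie in the range of $U$. Consider the potential
\[
\Psi=\det(I+Z^\T U^\dagger Z)\ge1 .
\]
Admissions do not change $\Psi$. By \eqref{eq:short}, neither do forget steps.

A deposit adds $X=\eta(D+\lambda P)$ to $U$, and adds to $Z$ a matrix $Z'$ with $Z'Z'^\T=\eta D/L$. By \eqref{eq:var},
\[
(Z+Z')^\T(U+X)^\dagger(Z+Z')\preceq Z^\T U^\dagger Z+Z'^\T X^\dagger Z'.
\]
So $\log\Psi$ grows by at most $\Tr(Z'^\T X^\dagger Z')=\Tr(D(D+\lambda P)^\dagger)/L\le14k/L$. Here the top $k$ eigenvalues of $D$ contribute at most $k$ to the last trace. The others contribute at most $\tail(D)/\lambda=13k$, or nothing if $\lambda=0$.

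Now consider a test of a point that is at level $h\le H-1$ beforehand. Its column of $Z$ changes from $\sqrt\nu\,v$ to $0$, where $\nu=\eta2^h/L\le\eta$. With determinants taken on $V$, we have $\Psi=\det(U+ZZ^\T)/\det U$. So $\Psi$ is multiplied by
\[
\frac{1+(\zeta-\nu)g'}{1+\zeta g},\qquad\text{where }g'=v^\T(U+ZZ^\T)^\dagger v\le g .
\]
By \eqref{eq:safe}, this factor has mean at most $1$. If $g>\eta/8$, then $\zeta=\eta\ge\nu$, and the factor is at most
\[
1-\frac{\nu g}{1+\eta g}\le e^{-\nu\eta/9}.
\]

Let $\Delta^\pm$ be the sum of $2^h$ over the tests so far with $g^\pm>\eta/8$. We have shown that, for each sign, $\Psi\exp\big(\eta^2\Delta^\pm/(9L)-14kT/L\big)$ is a supermartingale started at $1$. Since $\Psi\ge1$ and $T\le L$, with probability at least $1-2e^{-k}$,
\begin{equation}\label{eq:blocked}
\Delta^\pm\le135\,kL/\eta^2\qquad\text{at all times.}
\end{equation}

\emph{The other tests free memory.} Let $E$ be the sum of $2^h$ over the tests so far that drew a coin. Let $E'$ be the sum of $2^{h+1}$ over those of them in which the point survived. For $x=2^h/(4L)\le1/4$ we have $\frac34+\frac14e^{2x}\le1+\frac34x\le e^{3x/4}$. Hence $\exp((E'-\frac34E)/(4L))$ is a supermartingale. With probability at least $1-e^{-k}$, therefore, $E'\le\frac34E+4kL$ at all times.

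Suppose that $L$ ticks have been completed. Each tick increments exactly $m$ counters $a_i$. A test at level $h$ closes a waiting period of $2^h$ increments, so $E\le mL$. Every increment belongs to a waiting period that was opened by an admission (length $1$), by a blocked test (length $2^{h+1}$) or by a surviving coin (length $2^{h+1}$). With \eqref{eq:blocked}, this gives
\[
mL\le N+2(\Delta^++\Delta^-)+E'\le N+544\,kL/\eta^2+\tfrac34mL\le N+\tfrac78mL .
\]
So $N\ge mL/8$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
A round with $\phi_t=0$ changes nothing, so assume $\phi_t\ne0$. Fix a scale $\sigma\in\{1,2,4,\dots,2^{\ell-1}\}$ and let $R_t=C_t+\sigma I$. Call round $t$ \emph{sound} if it is completed without aborting and
\begin{equation}\label{eq:sound}
r_t\le\sigma,\qquad\Lambda_t<\beta\sigma,\qquad\pm(A_t-C_t)\preceq2\beta R_t .
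\end{equation}
Round $0$ is sound. Call a round \emph{live} if all earlier rounds are sound. After a sound round, Lem.~\ref{lem:inv} gives
\begin{equation}\label{eq:AB}
(1-\beta)(B_t+\sigma I)\preceq A_t+\sigma I\preceq(1+\beta)(B_t+\sigma I).
\end{equation}
Hence $\frac{1-2\beta}{1+\beta}R_t\preceq B_t+\sigma I\preceq\frac{1+2\beta}{1-\beta}R_t$, which implies
\begin{equation}\label{eq:BC}
\pm(B_t-C_t)\preceq4\beta R_t .
\end{equation}
In a live round, then, $B_{t-1}+r_{t-1}I\preceq2R_{t-1}$. So
\begin{equation}\label{eq:p}
p_t=1\qquad\text{or}\qquad\phi_t^\T R_{t-1}^{-1}\phi_t\le2p_t/q .
\end{equation}
Let $\chi_t=1/p_t-1$ if $t$ is admitted and $\chi_t=-1$ otherwise. Then $\E\chi_t=0$, $\E\chi_t^2=1/p_t-1$ and $|\chi_t|\le1/p_t$.

\textbf{Step 1: spectral error of admission.} This step follows \citep{goranci}. Fix a sign, and let $\theta=\beta q/2$ and $X_t=R_t^{-1/2}(\pm(A_t-C_t)-\beta C_t)R_t^{-1/2}$. With the contraction $\Gamma=R_{t-1}^{1/2}R_t^{-1/2}$ and $u=R_t^{-1/2}\phi_t$,
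\[
X_t=\Gamma^\T X_{t-1}\Gamma+(\pm\chi_t-\beta)uu^\T .
\]
In a live round with $p_t<1$, \eqref{eq:p} gives $\theta\|u\|^2/p_t\le\beta$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E\exp(\pm\theta\chi_t\|u\|^2)\le\exp(\theta\beta\|u\|^2)$. Thus $\E\exp(\theta(\pm\chi_t-\beta)uu^\T)\preceq I$, which also holds if $p_t=1$.

Let $X_+$ be the positive part of $X_{t-1}$. We have $\Gamma^\T X_{t-1}\Gamma\preceq\Gamma^\T X_+\Gamma$, and the ordered eigenvalues of $\Gamma^\T X_+\Gamma$ are at most those of $X_+$. Together with the Golden--Thompson inequality, this gives
\[
\E\Tr e^{\theta X_t}\le\Tr e^{\theta\Gamma^\T X_{t-1}\Gamma}\le\Tr e^{\theta X_{t-1}}+n .
\]
So $\Tr e^{\theta X_t}+n(n-t)$, stopped after the last live round, is a nonnegative supermartingale started at most at $2n^2$. As $\theta\beta=4\ell$, with probability at least $1-4n^2e^{-4\ell}$ we have $X_t\preceq\beta I$ for both signs in every live round. This implies the third condition in \eqref{eq:sound}.

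\textbf{Step 2: trace error of admission.} We apply Lem.~\ref{lem:trace} to $Y=2C_t-A_t$, stopped after the last live round. Its increments are $\zeta\phi_t\phi_t^\T$ with $\zeta=1-\chi_t\ge-1/p_t$, $\E\zeta=1$ and $\E\zeta^2=1/p_t$. At the start of a live round, $Y+\sigma I\succeq\frac12R_{t-1}$. By \eqref{eq:p}, either $\zeta=1$ or $\phi_t^\T(Y+\sigma I)^{-1}\phi_t\le4p_t/q\le p_t/2$. So $\zeta$ is safe. With probability at least $1-e^{-k}$, in every live round,
\begin{equation}\label{eq:trA}
\Tr(QA_t)\le2\Tr(QC_t)+4k\sigma\qquad\text{for all }Q\in\cQ .
\end{equation}

\textbf{Step 3: trace error of compaction.} We apply Lem.~\ref{lem:trace}, at scale $\beta\sigma$, to $Y^\pm$ stopped just after the first deposit that makes $\Lambda\ge\beta\sigma$. Deposits add PSD matrices. At every test before the stop, \eqref{eq:inv} and \eqref{eq:var} give $v^\T(Y^\pm+\beta\sigma I)^{-1}v\le g^\pm$, so $\zeta^\pm$ is safe. With probability at least $1-2e^{-k}$, up to and including that deposit,
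\begin{equation}\label{eq:trY}
\Tr(QY^\pm)\ge-4k\beta\sigma\qquad\text{for all }Q\in\cQ .
\end{equation}

From now on we assume the event of Lem.~\ref{lem:clock} and the events of Steps 1--3 at all $\ell$ scales. Since $\ell\ge3$, $e^\ell\ge8n/\delta$ and $e^k\ge8\ell/\delta$, the total failure probability is at most $(3\ell+3)e^{-k}+4\ell n^2e^{-4\ell}\le\delta$.

\textbf{Step 4: every round with $\gamma_t\le\sigma$ is sound.} The sequence $\gamma_t$ is nondecreasing, so by induction we may assume that round $t$ is live. Step 1 gives the third condition in \eqref{eq:sound}. Choose $Q\in\cQ$ with $\Tr(QC_t)=\tail(K_t)\le k\sigma$. By \eqref{eq:trA}, $\Tr(QA_t)\le6k\sigma$.

Suppose that $r$ exceeds $\sigma$ in round $t$. Then $N_0$ points were admitted in rounds $j\le t$ that used $r=\sigma$. For each of them, \eqref{eq:AB} gives $p_j\le(1+\beta)q\,\phi_j^\T(A_{j-1}+\sigma I)^{-1}\phi_j$. Its admission therefore raised $\log\det(I+A/\sigma)$ by at least $\log(1+\frac1{(1+\beta)q})\ge\frac1{2q}$. On the other hand, $\|I+A_t/\sigma\|\le(1+2\beta)(1+n\kappa)\le e^\ell$. So
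\[
3.5\,k\ell\le N_0/(2q)\le\log\det(I+A_t/\sigma)\le k\ell+\tail(A_t)/\sigma\le k\ell+6k\le3k\ell,
\]
a contradiction. Hence $r\le\sigma\le2^{\ell-1}$, and $N<\ell N_0\le64k\ell^3/\beta^2<mL/8$. By Lem.~\ref{lem:clock}, the round is completed.

Suppose that a deposit in round $t$ makes $\Lambda\ge\beta\sigma$ for the first time, and consider the state just after it. From $Y^-\preceq A_t-(1-\beta)B$ and \eqref{eq:trY} we get $\Tr(QB)\le\frac{6+4\beta}{1-\beta}k\sigma\le8k\sigma$. Moreover $\eta M=\eta W-\frac12(Y^++Y^-)$ and $\eta W\preceq\beta B$. Therefore
\[
\Lambda=\frac{\eta}{13k}\sum_{\text{deposits}}\tail(D)\le\frac{\eta\Tr(QM)}{13k}\le\frac{8k\beta\sigma+4k\beta\sigma}{13k}<\beta\sigma,
\]
a contradiction. So round $t$ is sound.

Finally, $1\le\gamma_t\le n\kappa\le2^{\ell-1}$, so for each $t$ some scale satisfies $\gamma_t\le\sigma\le2\gamma_t$. At that scale \eqref{eq:BC} gives the claim.
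\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma\ge1$ and $\deff_t\le d$. Fewer than $2d\le k$ eigenvalues of $K_t$ exceed $\gamma$, and each of the others satisfies $\lambda_j\le2\gamma\lambda_j/(\lambda_j+\gamma)$. So $\tail(K_t)/k\le2\gamma d/k\le\eps\gamma$. Lem.~\ref{lem:two} for the kernel $\mathcal K/\eps$, rewritten in the original units, gives $C_t-B_t\preceq\frac12(C_t+\eps\gamma I)$. That is,
\[
C_t\preceq2B_t+\eps\gamma I .
\]
As $\Phi_tSS^\T\Phi_t^\T=2B_t$, this implies \eqref{eq:equiv}. So $\widetilde K_t$ is a $\gamma$-approximation, and hence so is $\overline K_t$. Also $\|K_t-\overline K_t\|=\|(I-P)C_t(I-P)\|\le\eps\gamma$. This proves (1).

At most $\min\{m,n\}$ points are held, including the incoming one. If $\eps<1/n$, then $n\le d/\eps$. Otherwise $H=O(\omega)$ and $k=O(d/\eps+\log(1/\delta)+\omega)$. Since $m=O(kH^2)$, this proves (2).

For (3) we use the standard bias--variance argument \citep{bach,alaoui,musco}. The variance is proportional to $\sum_j\lambda_j^2/(\lambda_j+\mu)^2$, which does not increase when $K_t$ is replaced by $\overline K_t\preceq K_t$. The squared bias is $\mu^2\|(\overline K_t+\mu I)^{-1}f^\star\|^2$, and
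\[
(\overline K_t+\mu I)^{-1}=\big[I+(\overline K_t+\mu I)^{-1}(K_t-\overline K_t)\big](K_t+\mu I)^{-1}.
\]
The bracket has norm at most $1+\eps\gamma/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}(a)]
Run Alg.~\ref{alg} on the kernel $2\mathcal K/(\eps\gamma)$, with $2\kappa/\eps$ in place of $\kappa$, $\beta=1/16$ and $k=\lceil\max\{4d/\eps,\log(8\ell/\delta)\}\rceil$. At the first round $t_0$ that aborts or ends with $r>1$ or $\Lambda\ge\beta$, restore and freeze the dictionary of round $t_0-1$. Pass $x_{t_0},x_{t_0+1},\dots$ to \squeak with accuracy $\eps/2$.

Work on the event in the proof of Lem.~\ref{lem:two}, with $\sigma=1$. While $\deff_t\le d$ we have $\gamma_t=1$, so by Step 4 there is no switch. By Step 1 and induction, all rounds before $t_0$ are sound. In the original units, \eqref{eq:BC} then gives $2B_t\succeq C_t-\frac{\eps\gamma}2I$ for $t<t_0$, which implies \eqref{eq:equiv}. Conditionally on $t_0$, Prop.~\ref{prop:squeak} gives \eqref{eq:equiv} at accuracy $\eps/2$ for the points from $t_0$ on, whose effective dimension is at most $\deff_t$. Adding the two inequalities gives \eqref{eq:equiv} at accuracy $\eps$ for the union of the two dictionaries.
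\end{proof}

\section{Proofs of the lower bounds}

Call a unit vector $f$ a \emph{witness} if it is orthogonal to all features held at the end and $f^\T C_nf>\eps\gamma/(1-\eps)$. A witness implies failure. Indeed, if some $\widetilde K_n$ is a $\gamma$-approximation, then so is $\overline K_n$. In that case $I-P\preceq\frac\gamma{1-\eps}(C_n+\gamma I)^{-1}$ holds on the range of $\Phi_n$, and trivially on its complement. Since $ff^\T\preceq I-P$, this forces $f^\T(C_n+\gamma I)f\le\gamma/(1-\eps)$.

We first construct a short stream that defeats one given pattern of discards. We then interleave many short streams, so that one of them is likely to meet the pattern it was built for.

\textbf{Schedules.} Let $h\ge70$ and $s=4^h$. A \emph{block} is a dyadic subinterval of $[s]$ of length $2^j$, where $h\le j<2h$. Every $i\in[s]$ lies in exactly $h$ blocks. A block is \emph{left} if it is the first half of a dyadic interval, and the second half is then its \emph{sibling}. The left blocks have total length $sh/2$.

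A \emph{schedule} is a map $\pi:[s]\to[s+1]$ with $\pi(i)\ge i$. It records the time at which point $i$ is discarded, with $s+1$ meaning never. For $t\in[s]$ and a left block $J$, define
\begin{gather*}
\cS_t=\{i:i\le t\le\pi(i)\},\qquad O_J=\{i\in J:\pi(i)>\max J\},\\
z_J(i)=\mathbf 1[i\le\max J]\cdot\#\{\text{left }J'\supseteq J:\ i\in O_{J'}\},\qquad
\cost(\pi)=\sum_{J\text{ left}}|J|\,\|z_J\|^2 .
\end{gather*}
So $\cS_t$ contains the points present at time $t$, and $O_J$ contains the points of $J$ that outlive it. Call $\pi$ \emph{light} if $\cost(\pi)\le sh^3/4$. For example, $\pi(i)=i$ is light.

\begin{lemma}\label{lem:cost}
$\cost(\pi)\le2\sum_{J\text{ left}}|J|\,|\cS_{\max J}|+22h\sum_{t}|\cS_t|$.
\end{lemma}

\begin{proof}
Let $y_t(i)=\mathbf 1[i\le t]\cdot\#\{\text{left }J\ni t:\ i\in O_J\}$. Fix $i$, and let $n_i$ be the number of $t$ with $i\in\cS_t$. The left blocks with $i\in O_J$ form a chain $J_1\supsetneq J_2\supsetneq\cdots$, and $y_t(i)\ge j$ exactly when $t\in J_j$ and $t\ge i$. The set $\{t\in J_1:t\ge i\}$ has at most $n_i$ elements, and it contains the sibling of $J_2$ if $J_2$ exists. Hence $|J_j|\le2^{2-j}n_i$ for $j\ge2$, and
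\[
\sum_ty_t(i)^2\le n_i\Big(1+\sum_{j\ge2}(2j-1)2^{2-j}\Big)=11n_i .
\]
Summing over $i$ gives $\sum_t\|y_t\|^2\le11\sum_t|\cS_t|$.

If $t$ lies in the sibling of a left block $J$, then every block strictly containing $J$ contains $t$. So $z_J\le\mathbf 1_{O_J}+y_t$ entrywise. As $O_J\subseteq\cS_{\max J}$, we get $\|z_J\|^2\le2|\cS_{\max J}|+2\|y_t\|^2$. Sum this over $t$ in the sibling and then over $J$, and note that each $t$ lies in at most $h$ siblings.
\end{proof}

Take orthonormal vectors $e_0$, $(e_i)_{i\in[s]}$ and $(e_J)_{J\text{ block}}$. Let $\psi_i=e_i+h^{-1/2}\sum_{J\ni i}e_J$. The \emph{null matrix} $G=\frac12[\psi_i^\T\psi_j]_{i,j}$ has unit diagonal.

\begin{lemma}\label{lem:plant}
For every light $\pi$ there are unit vectors $\phi_1,\dots,\phi_s,f$ with the following properties. The Gram matrix $G^\pi$ of the $\phi_i$ agrees with $G$ on $\cS_t\times\cS_t$ for every $t$. We have $f\perp\phi_i$ whenever $\pi(i)=s+1$, and $\sum_i(f^\T\phi_i)^2\ge s/256$.
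\end{lemma}

\begin{proof}
Call a left block $J$ \emph{active} if $\|z_J\|^2\le h^2$. Since $\pi$ is light, the active blocks have total length at least $sh/2-sh/4=sh/4$. An active block satisfies $|O_J|\le\|z_J\|^2\le h^2\le|J|/2$. Define
\[
\alpha_i=\#\{\text{active }J:\ i\in J\setminus O_J\}.
\]
Then $\alpha_i=0$ if $\pi(i)=s+1$. Also $\sum_i\alpha_i\ge sh/8$, so $\sum_i\alpha_i^2\ge sh^2/64$.

At each time $t$, a short vector realizes these values on the points present. Let $c_t(i)=\mathbf 1[i\le t]\cdot\#\{\text{active }J\ni t:\ i\in O_J\}$ and
\[
f_t=h^{1/2}\sum_{\text{active }J\ni t}e_J-\sum_ic_t(i)e_i .
\]
For $i\in\cS_t$, the product $f_t^\T\psi_i$ counts the active $J\ni t$ with $i\in J\setminus O_J$. Every $J$ with $i\in J\setminus O_J$ contains $[i,\pi(i)]$, and hence $t$. So $f_t^\T\psi_i=\alpha_i$. If some active block contains $t$, the smallest such block $J$ satisfies $c_t\le z_J$ entrywise; otherwise $f_t=0$. Thus $\|f_t\|^2\le2h^2$. By adding a multiple of $e_0$ we make $\|f_t\|^2=2h^2$.

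We now glue these configurations together, as in PSD completion on chordal graphs \citep{grone}. We construct $f'$ and $\psi_1',\dots,\psi_s'$ so that, for every $t$, the families $(f',(\psi'_i)_{i\in\cS_t})$ and $(f_t,(\psi_i)_{i\in\cS_t})$ have the same Gram matrix. Start with $f'=f_1$ and $\psi'_1=\psi_1$. For $t>1$ we have $\cS_t\setminus\{t\}\subseteq\cS_{t-1}$. With index $t$ omitted, the two families therefore already have the same Gram matrix, with entries $2h^2$, $\alpha_i$ and $\psi_i^\T\psi_j$. So an orthogonal map sends the second family to the first. Let $\psi'_t$ be the image of $\psi_t$ under this map.

Finally, take $\phi_i=\psi'_i/\sqrt2$ and $f=f'/(\sqrt2h)$. Then $f^\T\phi_i=\alpha_i/(2h)$, and the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\lfloor d/(600\eps)\rfloor$, and let $h$ be the largest integer such that $s=4^h$ satisfies $s^s\le b/(32\delta)$. For $c$ small enough, $h\ge70$ and $h=\Omega(\log\log\frac d{\eps\delta})$. It therefore suffices to consider algorithms holding $m\le h^2b/400$ points. Set $n=sb\le\frac d\eps\log\frac d{\eps\delta}$ and $\gamma=s/(600\eps)>1$. Let $\Pi$ be the set of light schedules, so that $|\Pi|\le(s+1)!\le s^s$.

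The stream consists of $b$ mutually orthogonal \emph{copies} of $s$ points each. Every copy independently receives a \emph{type}. With probability $1/2$ the type is null and the Gram matrix is $G$. Otherwise the type is a uniformly random $\pi\in\Pi$ and the Gram matrix is $G^\pi$. The points arrive in $s$ sweeps, and sweep $t$ presents point $t$ of each copy in turn. Every such kernel matrix has unit diagonal, so $\deff_n\le n/\gamma\le d$.

By conditioning on its random bits, we may assume that the algorithm is deterministic. Its \emph{transcript} is the list of kernel values it sees. The transcript determines a schedule for each copy, with time measured in sweeps. Within a copy, only entries in the sets $\cS_t\times\cS_t$ are seen. If the type of some copy equals its schedule, Lem.~\ref{lem:plant} supplies a witness, because $s/256>s/300\ge\eps\gamma/(1-\eps)$.

For each $t$, the sizes $|\cS_t|$ summed over the copies are at most $m+b\le h^2b/368$, since $h\ge70$. By Lem.~\ref{lem:cost}, the costs of the $b$ schedules sum to at most $23sh(m+b)\le sh^3b/16$. So at most $b/4$ of the schedules are not light. Call a copy \emph{exposed} if its schedule is light and all its revealed entries agree with $G$. This property depends only on the transcript. With probability at least $1/2$, at least $b/2$ copies are null, and then at least $b/4$ are exposed.

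Fix a transcript of positive probability. A vector of types produces it if and only if each copy agrees with the entries that the transcript reveals in that copy. This is a product condition, so the types remain independent given the transcript. For an exposed copy with schedule $\pi$, the type $\pi$ agrees with the revealed entries by Lem.~\ref{lem:plant}. Its conditional probability is therefore at least its prior probability $1/(2|\Pi|)$. The algorithm thus fails with probability at least
\[
\tfrac12\big(1-e^{-b/(8|\Pi|)}\big)\ge\tfrac12\big(1-e^{-4\delta}\big)>\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}(b)]
Use $b=4^{R+2}$ orthogonal copies and $R$ sweeps, where sweep $j$ presents $2^j$ points of each copy. Then $n\le2^{3R+5}$. Each copy is independently null with probability $1/2$, meaning that its features are orthonormal. Otherwise we choose a uniformly random set of sweeps and a uniformly random point of the copy in each of them. The chosen points share one unit feature, and the remaining features are orthonormal and orthogonal to it.

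Since $\deff_t\le t/\gamma$, the size requirement allows at most $2^jb/32$ points after sweep $j$. Modify the algorithm to discard everything if it exceeds this cap, which leaves successful runs unchanged, and fix its random bits. Call sweep $j$ \emph{thin} for a copy if at least half of the copy's points from that sweep are discarded by the end of the sweep. Each sweep is thin for all but $b/16$ copies. So all but $b/8$ copies have at least $R/2$ thin sweeps. With probability at least $1/2$, at least $b/4$ of these copies reveal only entries that agree with the identity matrix.

For such a copy, consider the types that choose exactly the thin sweeps and, in each of them, a point discarded within that sweep. These types agree with the transcript, because no two chosen points are ever held together. Their total prior probability is at least $\frac12 4^{-R}$. Under each of them the shared feature is a witness, because $R/2>\gamma$. As in the previous proof, the types are independent given the transcript. So the failure probability is at least $\frac12(1-e^{-2})>\frac14$.
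\end{proof}

\end{document}
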